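# A short proof of Fabian's convergence theorem for stochastic approximation

Claude

*Autonomous unpublished manuscript*

Fabian's convergence theorem for a non-negative function with a Lipschitz gradient, and his inequality for steps of random length, are proved under their original hypotheses by short arguments that quote no theorem on martingales.

## 1. Introduction

A stochastic approximation procedure seeks small values of a function $f$ on $\mathbb R^q$ when only observations with errors are available. From the point $X_n$ it moves in a random direction $Y_n$ to

$$X_{n+1}=X_n+\alpha_nY_n. \tag{1.1}$$

The first such procedures, for $q=1$, are due to Robbins and Monro ([11], 1951) and to Kiefer and Wolfowitz ([9], 1952). Blum ([2], 1954) treated several dimensions by means of martingales.

Fabian ([5], 1960) allowed $\alpha_n$ to be found by a search along the direction $Y_n$, and $Y_n$ to be formed from signs of observations. His main theorem [5, (5.2)] covers the earlier procedures and these modifications together. Under conditions on the drift, the variance and the step sizes, it asserts that $f(X_n)$ converges and that a measure $B_n$ of the drift tends to zero along a non-random subsequence. The proof rests on Doob's convergence theorem [3]. Its application to steps of random length also needs the inequality [5, (3.1)], which Fabian obtains from four lemmas and a division into five cases.

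The shortest route to the main theorem that we know of in the later literature goes through the following result ([12], 1971), or through the supermartingale convergence theorem behind it.

**(1.2) Theorem.** (Robbins and Siegmund.) *Let $z_n,u_n,v_n,w_n$ be finite non-negative random variables adapted to a filtration $\mathscr F_n$. Suppose that, with probability one, $\sum u_n<\infty$, $\sum w_n<\infty$ and*

$$\mathbf E(z_{n+1}\mid\mathscr F_n)\le(1+u_n)z_n-v_n+w_n .$$

*Then, with probability one, $z_n$ has a finite limit and $\sum v_n<\infty$.*

This is still the standard tool; see Karandikar and Vidyasagar [8] and Weissmann [13, Section 4.2]. Its usual proof, analysed by Neri and Powell [10], stops a supermartingale and applies Doob's theorem. The proof that a limit exists is thus left to that theorem, and so to the upcrossing inequality or a substitute for it. We shall use neither (1.2) nor Doob's theorem.

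The present paper makes two simplifications.

The first concerns the existence of the limit. One algebraic inequality bounds the mean square distance of a submartingale with values in $[0,1]$ both from its running maximum and from its running minimum. It follows at once that the upper and lower limits agree. No stopping time, crossing count or decomposition is needed. The sources of this device are given in Note (5.3).

The second concerns the length of the step. We work with the successive differences of $f$ along the search line, instead of locating stationary points between the points of the search. This replaces Fabian's lemmas and cases by one short lemma and lowers his constant from $11$ to $5$.

Section 2 fixes the notation. Sections 3 and 4 treat the length of the step. Section 5 contains the whole proof of the main theorem, and can be read directly after Section 2 and Assumption (4.4). Section 6 applies the theorem to the method of signs, and Section 7 contains closing remarks.

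## 2. Notation and the assumption on $f$

In (1.1), $X_n$ and $Y_n$ are random vectors in $\mathbb R^q$ and $\alpha_n$ is a finite random variable. Put $\mathscr X_n=(X_1,\dots,X_n)$. We write $\mathbf E_n$ for conditional expectation given $\mathscr X_n$, and $\mathbf E_n^*$, $P_n^*$ for conditional expectation and probability given $(\mathscr X_n,Y_n)$. The vector $M_n=\mathbf E_nY_n$ is supposed to exist.

Relations between random quantities hold with probability one. Conditional expectations of non-negative variables are taken in the extended sense, so $f(X_n)$ need not be integrable.

**(2.1) Assumption.** The function $f$ is non-negative and differentiable on $\mathbb R^q$, and its gradient $D$ satisfies $\|D(x)-D(y)\|\le2K\|x-y\|$ for a constant $K>0$.

This holds if the matrix of second derivatives has norm at most $2K$, as required in [5]. Integration along a segment gives

$$|f(x+y)-f(x)-\langle y,D(x)\rangle|\le K\|y\|^2. \tag{2.1.1}$$

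## 3. Steps of random length

Fix $n$ and a number $a>0$, and let $\alpha_n=ak$, where $k$ is a random positive integer. Put

$$\varphi(t)=f(X_n+taY_n),\qquad \delta_j=\varphi(j)-\varphi(j-1).$$

Let $p$ be the number of positive terms among $\delta_1,\dots,\delta_k$. Following Fabian, we compare $k$ with another integer $l$ whose mean does not depend on the direction.

**(3.1) Theorem.** *Let Assumption (2.1) hold. Let $l$ be a random positive integer and $d,c$ numbers such that*

$$\mathbf E_n^*l=d,\qquad \mathbf E_n^*l^2\le c,\qquad \mathbf E_n^*p^2\le c. \tag{3.1.1}$$

*Suppose that at each sample point at least one of the following conditions holds.*

(A) *If $\delta_2,\dots,\delta_{l+1}$ are all positive, then $k\le l$; and if $\delta_2,\dots,\delta_{k+1}$ are all negative, then $l\le k$.*

(B) *There is a real $t_0$ with $\varphi'(t_0)=0$, $\varphi(t_0)\le\inf_{t\ge0}\varphi(t)$ and $|k-t_0|<p+1$.*

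*Then*

$$\mathbf E_nf(X_{n+1})\le f(X_n)+ad\,\langle M_n,D(X_n)\rangle+5Ka^2c\,\mathbf E_n\|Y_n\|^2. \tag{3.1.2}$$

*Remark.* Our $al$, $ap$, $ad$, $a^2c$ are the quantities $\beta$, $\alpha_n^+$, $a_n$, $c_n$ of [5]. Condition (A) restates (3.1.3) and (3.1.4) of that paper, and (B) restates (3.1.5) and (3.1.6).

The theorem follows from an inequality that holds at each sample point.

**(3.2) Lemma.** *Let Assumption (2.1) hold, and put $L=Ka^2\|Y_n\|^2$ and $\psi(t)=\varphi(0)+t\varphi'(0)+Lt^2$. Under (A) or (B),*

$$\varphi(k)\le\psi(l)+L(p+1)^2 .$$

*Proof.* The derivative $\varphi'$ is Lipschitz with constant $2L$. Hence $\delta_{i+1}\le\delta_i+2L$, and $\psi-\varphi$ is non-negative and non-decreasing on $[0,\infty)$. In particular, the assertion holds if $k=l$.

Let (A) hold and $k<l$. Then $\delta_j\ge0$ for some $j\le k+1$, so $\psi(j)-\psi(j-1)\ge0$. By convexity, all later increments of $\psi$ are also non-negative. Thus $\varphi(k)\le\psi(k)\le\psi(l)$.

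Let (A) hold and $k>l$. Then $\delta_j\le0$ for some $j\le l+1$. In the sequence $\delta_j,\dots,\delta_k$, the $r$-th positive term immediately follows either a non-positive term or the $(r-1)$-th positive term. By induction it is at most $2Lr$. Therefore

$$\varphi(k)-\psi(l)\le\varphi(k)-\varphi(l)=\delta_{l+1}+\dots+\delta_k\le2L(1+\dots+p)\le L(p+1)^2 .$$

Under (B) we have $\varphi(k)\le\varphi(t_0)+L(k-t_0)^2$ and $\varphi(t_0)\le\varphi(l)\le\psi(l)$, which gives the assertion. ∎

**(3.3) Proof of Theorem (3.1).** Since $l\ge1$, we have $(p+1)^2\le2p^2+2l^2$. The lemma therefore gives

$$f(X_{n+1})\le f(X_n)+al\,\langle Y_n,D(X_n)\rangle+Ka^2(3l^2+2p^2)\|Y_n\|^2 .$$

Apply $\mathbf E_n^*$, use (3.1.1), and then apply $\mathbf E_n$. ∎

## 4. Rules for choosing the length

This section checks that the rules below lead to the inequality assumed in the main theorem. The choice of $l$ and the count of descents by blocks are taken from [5, (4.2), (4.3)].

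**(4.1) Prescribed length.** If Assumption (2.1) holds and $\alpha_n=a_n$ is a number, then by (2.1.1)

$$\mathbf E_nf(X_{n+1})\le f(X_n)+a_n\langle M_n,D(X_n)\rangle+Ka_n^2\,\mathbf E_n\|Y_n\|^2 .$$

The other rule observes $V_1,V_2,\dots$ along the search line for as long as the observations decrease. In the simplest case, $V_j$ estimates $m_j=\varphi(j)$.

**(4.2) Theorem.** *Let Assumption (2.1) hold. Let $V_j=m_j+\xi_j$, where $m_j,\xi_j$ are random variables and*

$$(m_j-m_{j-1})\,\delta_j\ge0\qquad(j\ge2). \tag{4.2.1}$$

*Suppose that*

$$k=\min\{j\ge1:V_j\le V_{j+1}\},\qquad l=\min\{j\ge1:\xi_j\le\xi_{j+1}\}$$

*are finite, that $\alpha_n=ak$, and that (3.1.1) holds. Then (3.1.2) holds.*

*Proof.* If $k>l$, then $V_l>V_{l+1}$ and $\xi_l\le\xi_{l+1}$. Hence $m_l>m_{l+1}$ and $\delta_{l+1}\le0$. If $k<l$, then $V_k\le V_{k+1}$ and $\xi_k>\xi_{k+1}$. Hence $m_k<m_{k+1}$ and $\delta_{k+1}\ge0$. So (A) holds, and Theorem (3.1) applies. ∎

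**(4.3) Theorem.** *Let Assumption (2.1) and (4.2.1) hold, and let $\alpha_n=ak$ with $k$ defined as above and finite. Suppose that the $\xi_j$ are independent with a common continuous distribution function, and that their sequence is independent of $(\mathscr X_n,Y_n)$. Then (3.1.1) and (3.1.2) hold with $d=e-1$ and $c=6$.*

The finiteness of $k$ is needed to define $X_{n+1}$, and is implicit in [5].

*Proof.* We have $P_n^*(l\ge r)=P(\xi_1>\dots>\xi_r)=1/r!$. Hence $l$ is finite, $\mathbf E_n^*l=e-1$ and $\mathbf E_n^*l^2=e+1<6$.

Given $(\mathscr X_n,Y_n)$, let $J$ consist of the first $r$ indices $j\ge2$ with $\delta_j>0$. If there are fewer than $r$ such indices, then $p>r$ is impossible. If $p>r$, every $j\in J$ is at most $k$. Then $V_{j-1}>V_j$ and $m_{j-1}\le m_j$, so $\xi_{j-1}>\xi_j$.

Split $J$ into maximal blocks of consecutive integers. Different blocks involve disjoint sets of the $\xi_j$, and the descents required by a block of length $h$ have probability $1/(h+1)!\le2^{-h}$. Thus $P_n^*(p>r)\le2^{-r}$, and

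$$\mathbf E_n^*p^2\le\sum_{r\ge0}(2r+1)2^{-r}=6 .$$

Theorem (4.2) now applies. ∎

Suppose that each step is chosen either as in (4.1) or as in (4.3) with $a=a_n/(e-1)$. Then the following assumption, which is [5, (4.5)], holds with $C=30K/(e-1)^2$.

**(4.4) Assumption.** There are positive numbers $a_n$ and $C$ such that, for all $n$,

$$\mathbf E_nf(X_{n+1})\le f(X_n)+a_n\langle M_n,D(X_n)\rangle+Ca_n^2\,\mathbf E_n\|Y_n\|^2 .$$

## 5. The convergence theorem

**(5.1) Lemma.** *For $n\ge N$ let $U_n$ be $\mathscr X_n$-measurable, with $0\le U_n\le1$ and $\mathbf E_nU_{n+1}\ge U_n$. Then $U_n$ converges with probability one.*

*Proof.* Put $s=\sup_m\mathbf EU_m^2$ and fix $n\ge N$. Let $Z_j$, $j\ge n$, be either of the two sequences $\max(U_n,\dots,U_j)$ and $\min(U_n,\dots,U_j)$. Since $Z_{j+1}$ equals $Z_j$ or $U_{j+1}$,

$$
\begin{aligned}
(U_{j+1}-Z_{j+1})^2&\le(U_{j+1}-Z_j)^2\\
&=(U_j-Z_j)^2+U_{j+1}^2-U_j^2-2Z_j(U_{j+1}-U_j).
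\end{aligned}\tag{5.1.1}
$$

The product $Z_j(U_{j+1}-U_j)$ has non-negative expectation, because $Z_j$ is non-negative and $\mathscr X_j$-measurable. Summing from $j=n$, where $Z_n=U_n$, we obtain $\mathbf E(U_m-Z_m)^2\le s-\mathbf EU_n^2$. The two choices of $Z$, with $(x+y)^2\le2x^2+2y^2$, give

$$\mathbf E\Big(\max_{n\le j\le m}U_j-\min_{n\le j\le m}U_j\Big)^2\le4(s-\mathbf EU_n^2).$$

Letting $m\to\infty$, we get the same bound for $\mathbf E(\limsup U_j-\liminf U_j)^2$ by monotone convergence. By the definition of $s$, the infimum of this bound over $n$ is zero. ∎

**(5.2) Theorem.** (Fabian.) *Suppose that Assumptions (2.1) and (4.4) are satisfied. Let $B_n$ be non-negative functions on the sample space, and $b_n,d_n,e_n,K_2$ non-negative numbers, such that*

$$\langle M_n,D(X_n)\rangle\le-B_n^2+b_n(K_2+B_n), \tag{5.2.1}$$

$$\|M_n\|^2\le d_n+e_nB_n^2, \tag{5.2.2}$$

$$\mathbf E_n\|Y_n-M_n\|^2\le d_n+e_nB_n^2, \tag{5.2.3}$$

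$$\sum a_n=\infty,\quad\sum a_nb_n<\infty,\quad\sum a_n^2d_n<\infty,\quad b_n\to0,\quad a_ne_n\to0. \tag{5.2.4}$$

*Then there is a non-random sequence $n_1<n_2<\cdots$ such that, with probability one, $f(X_n)$ has a finite limit and $B_{n_i}\to0$.*

*If $B_n=B(X_n)$ for a function $B$ on $\mathbb R^q$, then on the same event*

$$\lim f(X_n)\in\{f(x):\ x_i\to x\text{ and }B(x_i)\to0\text{ for some sequence }x_i\}\cup F. \tag{5.2.5}$$

*Here $F$ is the set of finite limits of $f(x_i)$ along sequences with $\|x_i\|\to\infty$ and $B(x_i)\to0$. If $B$ is also continuous, then*

$$\lim f(X_n)\in f(\{x:B(x)=0\})\cup F. \tag{5.2.6}$$

*Proof.* Adding (5.2.2) and (5.2.3) gives $\mathbf E_n\|Y_n\|^2\le2d_n+2e_nB_n^2$. Insert this and (5.2.1) into (4.4), and use $B_n\le1+B_n^2$. The result is

$$\mathbf E_nf(X_{n+1})\le f(X_n)-a_n(1-b_n-2Ca_ne_n)B_n^2+\varepsilon_n,$$

where $\varepsilon_n=(K_2+1)a_nb_n+2Ca_n^2d_n$. By (5.2.4), $\sum\varepsilon_n<\infty$, and there is an $N$ such that $1-b_n-2Ca_ne_n\ge\frac12$ for $n\ge N$. For these $n$ put

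$$W_n=f(X_n)+\sum_{j\ge n}\varepsilon_j,\qquad U_n=e^{-W_n},\qquad G_n=\frac{\mathbf E_nU_{n+1}-U_n}{a_n}.$$

Then

$$\mathbf E_nW_{n+1}\le W_n-\tfrac12a_nB_n^2. \tag{5.2.7}$$

From $e^t\ge1+t$ we have $U_{n+1}\ge U_n(1+W_n-W_{n+1})$, and so

$$G_n\ge\tfrac12U_nB_n^2\ge0. \tag{5.2.8}$$

By Lemma (5.1), $U_n$ converges, so $W_n$ has a limit $W$ in $[0,\infty]$. By (5.2.7), the integral of $W_n$ over the event $\{W_N\le r\}$ is at most $r$. By Fatou's lemma the same holds for $W$. As $r>0$ is arbitrary, $W$ is finite with probability one, and $f(X_n)\to W$.

The series $\sum_{n\ge N}a_n\mathbf EG_n$ telescopes, and its sum is at most $1$. Since $\sum a_n=\infty$, there are indices $n_1<n_2<\cdots$ with $\mathbf EG_{n_i}\le2^{-i}$. Then $\sum_iG_{n_i}$ has finite expectation, so $G_{n_i}\to0$. By (5.2.8),

$$B_{n_i}^2\le2e^{W_{n_i}}G_{n_i}\to0 .$$

Finally, fix a sample point at which both conclusions hold. The sequence $X_{n_i}$ has a subsequence $x_i$ that either converges or satisfies $\|x_i\|\to\infty$. The continuity of $f$ gives (5.2.5), and that of $B$ then gives (5.2.6). ∎

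**(5.3) Note.** The reduction to a one-step inequality and the selection of $n_i$ by expectations follow Blum [2] and Fabian [5]. Adding the tail of a convergent series to $f(X_n)$ is a standard device.

The statement of Lemma (5.1) is a special case of Doob's theorem. Proofs of that theorem without upcrossings have long been known; see Isaac [7] and the thesis [6]. Passing to $e^{-W_n}$ and working with second moments are familiar steps in such proofs, which then usually appeal to a maximal inequality obtained from a first passage time.

For the running maximum, the summed form of (5.1.1) is the case of exponent $2$ of the pathwise estimate used by Acciaio, Beiglböck, Penkner, Schachermayer and Temme [1, proof of Proposition 2.1] to derive Doob's maximal inequality. Dubins, Gilat and Meilijson [4] use the squared distances from both running extrema of Brownian motion in bounding the expected diameter of a martingale.

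What we add is the observation that (5.1.1) needs only $Z_{j+1}\in\{Z_j,U_{j+1}\}$. It therefore treats both extrema at once and yields convergence directly. We have not found this argument for convergence in the literature.

## 6. The method of signs in several dimensions

As an application we derive [5, Theorem (8.4)]. Let $\Delta_1,\dots,\Delta_q$ be the unit coordinate vectors.

**(6.1) Theorem.** *Let Assumptions (2.1) and (4.4) hold, and let $c_n$ be positive numbers with*

$$c_n\to0,\qquad\sum a_n=\infty,\qquad\sum a_nc_n^2<\infty,\qquad\sum a_n^2/c_n^2<\infty .$$

*Let the components of $Y_n$ be*

$$Y_n^{(i)}=-c_n^{-1}\operatorname{sign}\big(f(X_n+c_n\Delta_i)+\eta'_{ni}-f(X_n)-\eta_{ni}\big),$$

*where, given $\mathscr X_n$, the errors $\eta_{ni},\eta'_{ni}$ are independent and each has a fixed bounded continuous density $g$. Then, with probability one, $f(X_n)$ has a finite limit, $D(X_n)\to0$ along a non-random subsequence, and (5.2.6) holds with $B=\|D\|$.*

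*Proof.* The difference of the two errors has the density $h(t)=\int g(y)g(y+t)\,dy$. This is even, bounded and continuous, and $h(0)>0$. Put $H(t)=2\int_0^th$ and write $H(t)=t\kappa(t)$, where $0\le\kappa\le\Lambda=2\sup h$.

Let $u_{ni}=(f(X_n+c_n\Delta_i)-f(X_n))/c_n$. By the definition of $Y_n$ and by (2.1.1),

$$M_n^{(i)}=-\kappa(c_nu_{ni})\,u_{ni},\qquad|u_{ni}-D^{(i)}(X_n)|\le Kc_n .$$

The inequality $-uv\le-\frac12u^2+\frac12(u-v)^2$ now gives (5.2.1) with

$$B_n^2=\frac1{2c_n}\sum_{i=1}^q|u_{ni}|\,H(c_n|u_{ni}|),\qquad b_n=c_n^2,\qquad K_2=\tfrac12q\Lambda K^2 .$$

Since $\|Y_n\|^2\le q/c_n^2$, conditions (5.2.2) to (5.2.4) hold with $d_n=q/c_n^2$ and $e_n=0$. Thus Theorem (5.2) applies.

If $|u_{ni}|\ge\varepsilon>0$ for some $i$, then $B_n^2\ge\varepsilon H(c_n\varepsilon)/(2c_n)$, and this bound tends to $\varepsilon^2h(0)>0$. So along the subsequence on which $B_n\to0$, all the $u_{ni}$ tend to zero, and hence so does $D(X_n)$. The last assertion follows as in the final paragraph of the proof of Theorem (5.2). ∎

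## 7. Closing remarks

**(7.1) What the proof uses.** Apart from the elementary properties of conditional expectation, the only results of measure theory used in Section 5 are monotone convergence and Fatou's lemma. The one bounded sequence $U_n$ supplies both the limit and the non-random subsequence. For this reason no integrability of $f(X_n)$ is needed. The functions $B_n$ need not be measurable either, since only $G_n$ is integrated.

**(7.2) The remaining applications.** Theorems (4.4), (5.5) and (8.5) of [5], and its Sections 6, 7 and (8.1), proceed by verifying the hypotheses of Theorem (3.1) or (5.2) for particular procedures. We have not repeated those verifications.
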